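# Federated Hyper-gradients with Fewer Bits than the Model: Exact Exponents and the Price of a Global Lower Level Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the clients of a federated bilevel problem share their lower level problem, the average of their local hyper-gradients is biased. General-purpose algorithms remove this bias by exchanging vectors as long as the model. We determine how much of that communication is necessary.

Let $d$ be the model dimension, let $\kappa$ be the condition number, and set $\epsilon_n=\frac{\kappa-1}{2\kappa}\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{n-1}$. Suppose each hyper-parameter belongs to one client, as in federated data cleaning. For $\epsilon_n<\epsilon<\epsilon_{n-1}$, we prove that estimating the coordinates of the hyper-gradient to accuracy $\epsilon$ takes $\Theta(d^{1-1/n})$ bits in the worst case. The algorithm needs no sparsity or low-rank structure. The lower bound holds for all randomized interactive protocols.

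We also separate global from local lower level problems. For two clients with quadratic lower levels and one hyper-parameter, an $\epsilon$-stationary point costs $O(\log(1/\epsilon))$ bits in the local formulation. On the same data, the global formulation costs $d^{1-\Theta(1/(\sqrt\kappa\log(1/\epsilon)))}$ bits, for $\kappa\ge2$ and small $\epsilon$.

## 1 Introduction

Bilevel optimization tunes an upper variable, such as sample weights or regularization strengths, through the model that it produces. In the federated version, the data stay on $M$ clients. Li, Huang and Huang [1] distinguish two formulations. With *local* lower level problems, every client fits its own model. The hyper-gradient is then the average of the local hyper-gradients, and no model has to be sent. With a *global* lower level problem, this average is biased. Their algorithm FedBiOAcc corrects it by solving an auxiliary quadratic problem whose variable is as long as the model.

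This cost is paid even when a single hyper-parameter is tuned. A counting argument cannot justify it, because nobody needs the auxiliary variable itself. We therefore ask: *how many bits, as a function of the model dimension, does it take to remove the bias of local hyper-gradients?*

The global formulation is

$$
\min_{x\in\mathbb R^p}h(x)=\frac1M\sum_{m=1}^Mf^{(m)}(x,y_x),\qquad y_x=\arg\min_{y\in\mathbb R^d}\frac1M\sum_{m=1}^Mg^{(m)}(x,y).\tag{1}
$$

At a point $(x,y)$ known to the clients, put $H_m=\nabla_{yy}g^{(m)}$, $J_m=\nabla_{xy}g^{(m)}$ and $b_m=\nabla_yf^{(m)}$. With bars denoting averages over clients, the hyper-gradient is

$$
\Phi=\nabla_x\bar f-\bar Ju,\qquad u=\bar H^{-1}\bar b.\tag{2}
$$

It equals $\nabla h(x)$ when $y=y_x$. If the spectrum of $\bar H$ lies in $[1,\kappa]$, the answer to our question is governed by

$$
\epsilon_n=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{n-1},\qquad n\ge1.\tag{3}
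$$

This is the error of the best approximation of $1/\lambda$ on $[1,\kappa]$ by a polynomial of degree less than $n$.

**Table 1: Communication as a function of the dimensions.** The number of clients, $\kappa$ and the accuracy $\epsilon$ are fixed.

| Setting | Result | Communication | Condition |
|---|---|---|---|
| Global | FedNest [2], FedBiOAcc [1], SimFBO [4] | at least $d$ numbers per round | |
| Global, coordinates of $\Phi$ | **Theorem 3.6(a)** | $O(d^{1-1/n})$ bits | $\epsilon>\epsilon_n$ |
| | **Theorem 3.6(b)** | $\Omega(d^{1-1/n})$ bits | $\epsilon<\epsilon_{n-1}$, $p\ge d$ |
| Global, stationary point of (4) | **Theorem 4.1(b)** | $O(d\,(p/d)^{1/n})$ bits | $\epsilon>\epsilon_n$, $p\ll d$ |
| | **Theorem 4.1(c)** | $\Omega(d\,(p/d)^{2/(n+1)})$ bits | $\epsilon<\epsilon_{n-1}/8$, $p\ll d$ |
| Local, stationary point of (4) | Averaging | $O(p)$ bits | |

Our **contributions** are the following.

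1. We give an algorithm, FedHGSketch, that reaches any fixed accuracy in each coordinate of the hyper-gradient with $o(d)$ bits in total.
2. We prove a matching lower bound for all protocols. The optimal exponent of $d$ runs through $0,\frac12,\frac23,\frac34,\dots$, and it jumps exactly at the accuracies (3).
3. We show that the two formulations of [1] differ by a factor of $d^{1-o(1)}$ in communication as $\epsilon\to0$, already for one hyper-parameter.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Euclidean norm of an array. A point is $\epsilon$-stationary if $\|\nabla h(x)\|\le\epsilon$; note that [1] uses the squared norm. $\mathrm{Round}(t)$ is the random choice of $\lfloor t\rfloor$ or $\lceil t\rceil$ that has mean $t$. The letters $c_0$ and $C_0$ denote positive absolute constants.

## 2 Related Works

Algorithms for (1) exchange $d$-dimensional vectors and are compared by their numbers of rounds and samples [1–5]. Gao [6] averages local hyper-gradients under a homogeneity assumption. Li, Pei and Huang [7] sketch the hyper-gradient computation, with savings that rely on heavy coordinates or an approximately low-rank Hessian. Recent bilevel lower bounds [8, 9] count oracle calls. The bit lower bounds of [10, 11] for distributed optimization concern recovering a solution or solving to high precision. Splitting a tridiagonal matrix between two machines, as we do, comes from the round lower bounds of Arjevani and Shamir [12].

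The closest techniques come from the comparison of quantum and classical computation. For the vector-in-subspace problem in dimension $N$, Raz [13] gave an $O(\sqrt N)$ protocol and Klartag and Regev [14] proved an $\Omega(N^{1/3})$ bound. Arunachalam, Girish and Lifshitz [15] proved $\Omega(\sqrt N)$ for a product of four interleaved unitary matrices. They used the hypercontractive inequalities of Ellis, Kindler, Lifshitz and Minzer [16], from whom we take the idea of coupling Haar and Gaussian matrices. Gowers and Viola [17] studied interleaved products in finite groups. Our Lemma B.4 extends the exponents $\frac13$ and $\frac12$ to $1-\frac2n$ for $n$ interleaved matrices. Our Lemma B.3 obtains the exact exponent $1-\frac1n$ by conditioning on one player's entire input.

In the query model, the exponent $1-\frac1k$ is known for $k$-fold Forrelation [18–21], and our algorithm is analogous to the sampling simulation in [19]. Lifting gadgets turn those query bounds into communication bounds [20, 21]. The gadgets enlarge the dimension or the number of alternations, so they do not give the exact exponents found here. The tridiagonal matrix that witnesses an approximation error is due to Montanaro and Shao [22]. Random sign sketches go back to [23].

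## 3 Hyper-gradients with a Global Lower Level Problem

### 3.1 Assumptions and the Communication Model

We rescale so that the strong convexity constant and the derivative bounds of the averaged problem are one.

**Assumption 3.1.** For some $\kappa>1$, we have $\bar H\preceq\kappa I$, and $I\preceq H_m\preceq(2\kappa-1)I$ for every $m$.

**Assumption 3.2.** $\|\bar b\|\le1$, and $\|b_m\|\le2$ for every $m$.

For the upper variable we use one of two alternatives.

**Assumption 3.3 (owned hyper-parameters).** Each coordinate $x_i$ occurs in the objectives of only one client, its owner. The $i$-th row $a_i$ of $\bar J$ satisfies $\|a_i\|\le1$.

**Assumption 3.4 (shared hyper-parameters).** $\|\bar J\|\le1$, and $\|J_m\|\le2$ for every $m$.

Assumption 3.3 describes the data cleaning task of [1], where $x_i$ is the weight of one training sample. The owner knows $a_i$ and $\partial_{x_i}\bar f$, and is the only party that needs $\Phi_i$.

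The constants of a client may be up to twice those of the average. Hence our upper bounds apply when all clients obey the same constants, as in [1]. Our lower bounds apply to that setting with the constants doubled.

A *protocol* exchanges bits between the clients and a server that has no data. The bits sent so far determine who speaks next and when the protocol ends. Rounds, local computation and shared randomness are unlimited. The cost is the worst-case total number of bits. Our lower bounds hold even if everybody sees every message.

### 3.2 The FedHGSketch Algorithm

Define
$$S_m=\frac{(\kappa+1)I-2H_m}{\kappa-1},$$
so that $\|S_m\|\le3$ and $\|\bar S\|\le1$. Let $P_n$ be the best uniform approximation of $1/\lambda$ on $[1,\kappa]$ of degree less than $n$. Write $P_n(\bar H)=\sum_{t=1}^n\alpha_t\bar S^{t-1}$. The algorithm computes the vectors $\bar S^{t-1}\bar b$ in turn, but passes each one through a sketch of size $k$.

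> **Algorithm 1: FedHGSketch**
>
> **Input:** rounds $n$, sketch size $k\le d$, and a public bound $\beta\ge\max_m\|b_m\|$.
>
> **Initialization:** $v_m=b_m$ and $\beta_1=\beta$.
>
> **For** $t=1,\dots,n$:
> 1. Draw shared independent uniform vectors $r_1,\dots,r_k\in\{\pm1\}^d$.
> 2. Client $m$ sends $\xi_{m,l}=\mathrm{Round}(\langle r_l,v_m\rangle/\beta_t)$ for $l\le k$, with $0/0=0$.
> 3. The server returns $\xi_l=\mathrm{Round}\big(\frac1M\sum_m\xi_{m,l}\big)$ for $l\le k$.
> 4. Every client sets $z_t=\frac{\beta_t}k\sum_l\xi_lr_l$, then $v_m=S_mz_t$ and $\beta_{t+1}=3\|z_t\|$.
>
> **Output:** $\hat u=\sum_{t=1}^n\alpha_tz_t$.

An integer $\xi$ is sent in signed unary code, using at most $|\xi|+2$ bits.

**Comparison with FedBiOAcc.** FedBiOAcc keeps its auxiliary variable close to $u$ in norm. Any method that gives all clients such an approximation needs $\Omega(d)$ bits. In FedHGSketch, the vector $\hat u$ is mostly noise, and its norm can be of order $\sqrt d$. The noise is small in every fixed direction, however, and (2) needs nothing more.

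### 3.3 Complexity Analysis

Each sketch multiplies the expected squared norm by $O(d/k)$ and spreads the added noise over all $d$ directions. Multiplication by $\bar S$ does not increase the largest directional variance. This gives the following guarantee.

**Theorem 3.5.** *Under Assumption 3.1, Algorithm 1 sends at most $6Mnk$ bits in expectation, and*

$$
\mathbb E\hat u=P_n(\bar H)\bar b,\qquad\|\mathbb E\hat u-u\|\le\epsilon_n\|\bar b\|,\qquad\mathrm{Cov}(\hat u)\preceq\frac{\beta^2}d\Big(\frac{405d}k\Big)^nI.
$$

Say that a protocol has *accuracy* $\epsilon$ if, for every input and every $i$, the owner of $x_i$ outputs $\Phi_i$ within $\epsilon$ with probability at least $3/4$. Our main result is the following.

**Theorem 3.6.** *Suppose Assumptions 3.1–3.3 hold.*

*(a) Let $\delta=\epsilon-\epsilon_n\in(0,1]$ and $d\ge32\cdot405^n/\delta^2$. For every $M$ and $p$, accuracy $\epsilon$ is attained in $n$ rounds with $O(Mn\,\delta^{-2/n}d^{1-1/n})$ bits.*

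*(b) Let $n\ge2$, $\epsilon<\epsilon_{n-1}$, $d\ge C_0n$ and $p\ge d$. Every protocol for two clients with accuracy $\epsilon$ costs at least $c_0d^{1-1/n}$ bits.*

*In particular, for $\epsilon_n<\epsilon<\epsilon_{n-1}$, the worst-case cost for two clients is $\Theta(d^{1-1/n})$ as $d\to\infty$.*

Equivalently, fix a budget of $d^\gamma$ bits, where $0<\gamma<1$ and $1/(1-\gamma)$ is not an integer. Then the best attainable accuracy converges to $\epsilon_{\lfloor1/(1-\gamma)\rfloor}$. For example, with $o(\sqrt d)$ bits no protocol improves in the limit on $\epsilon_1$. That is the error of replacing $\bar H^{-1}$ by a fixed multiple of the identity.

The lower bound hides a product $U_n\cdots U_1$ of random orthogonal matrices in the data, with the factors alternating between the clients. Let $v$ be the image of a fixed vector under this product. We show that after $o(d^{1-1/n})$ bits, $v$ is almost uniform on the sphere, even given the entire input of the client who does not hold $U_n$. That client therefore cannot estimate its correlations with $v$. Appendix B contains the proof.

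## 4 Global versus Local Lower Level Problems

The local formulation of [1] replaces $y_x$ in the $m$-th term of (1) by $\arg\min_yg^{(m)}(x,y)$. We compare the two formulations on the same data:

$$
g^{(m)}(x,y)=\tfrac12y^\top H_my+x^\top J_my,\qquad f^{(m)}(x,y)=\psi(x)+\langle b_m,y\rangle.\tag{4}
$$

Here $\psi$ is the Huber function whose gradient is the projection onto the ball of radius 4. These problems satisfy the convexity and smoothness assumptions of [1]. Like all quadratics with different Hessians, they have bounded gradient dissimilarity only on bounded sets. The two hyper-gradients are

$$
\nabla h_{\rm global}(x)=\nabla\psi(x)-\bar J\bar H^{-1}\bar b,\qquad\nabla h_{\rm local}(x)=\nabla\psi(x)-\frac1M\sum_mJ_mH_m^{-1}b_m.\tag{5}
$$

The server must output an $\epsilon$-stationary point with probability at least $3/4$.

**Theorem 4.1.** *Consider (4) under Assumptions 3.1, 3.2 and 3.4, with $0<\epsilon<1$.*

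*(a) The local formulation is solved in one round with $O(Mp\log(2/\epsilon))$ bits.*

*(b) If $\epsilon>\epsilon_n$ and $d/p$ is large enough, the global formulation is solved with $O(d\,(p/d)^{1/n})$ bits. The constants depend only on $M$, $n$ and $\epsilon-\epsilon_n$.*

*(c) Let $n\ge2$, $\epsilon<\epsilon_{n-1}/8$, $d\ge C_0n$ and $p\le d/(2n)$. For two clients, the global formulation requires at least $c_0\,d\,(p/d)^{2/(n+1)}$ bits.*

For $p=1$, parts (b) and (c) give the exponent stated in the abstract. The lower bound has two further consequences.

- If $d$ is large and $\kappa\ge(\log_2d)^2$, then $n=\lceil\log_2d\rceil$ has $\epsilon_{n-1}\ge1/24$. So tuning one hyper-parameter to accuracy $1/200$ already takes $\Omega(d)$ bits.
- Assumption 3.1 gives $\|H_1-H_2\|\le2(\kappa-1)$, and $\kappa$ may be arbitrarily close to one. So any fixed positive Hessian heterogeneity forces the exponent of $d$ to one as $\epsilon\to0$.

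Sublinear communication also suffices for the whole optimization whenever both levels are quadratic in $y$. An example is tuning the penalties of ridge regression against a squared validation loss.

**Theorem 4.2.** *Let*
$$g^{(m)}=\tfrac12y^\top H_m(x)y-c_m(x)^\top y,\qquad f^{(m)}=\tfrac12y^\top F_m(x)y+w_m(x)^\top y+\psi_m(x),$$
*with $F_m(x)$ symmetric and Assumption 3.1 holding at every $x$. Suppose a constant $C$ bounds:*

- *the norms of $F_m$, $c_m$ and $w_m$;*
- *the norms of the first partial derivatives of $H_m,F_m,c_m,w_m,\psi_m$;*
- *the Lipschitz constant of $\nabla h$, and $h(0)-\inf h$.*

*There is $C'=C'(C,p)$ such that, if $\epsilon_n\le\epsilon/C'$, an $\epsilon$-stationary point of (1) is found with $O(d^{1-1/(3n)})$ bits in total as $d\to\infty$.*

## 5 Conclusion

We found the exact exponent of the model dimension in the communication cost of federated hyper-gradients with owned hyper-parameters. We also showed that the bias of local hyper-gradients cannot be removed with communication independent of the model size.

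Three limitations remain. First, for few hyper-parameters the exponents $1/n$ and $2/(n+1)$ in Theorem 4.1 do not meet. At $n=2$ and $p=1$ this is the gap between the bounds of [13] and [14]. Second, the algorithm saves bits only when $\log d$ is large compared with $n$. The lower bound shows that this is unavoidable, so we claim no practical speed-up. Third, for non-quadratic problems our upper bounds do not include the cost of training $y$.

## References

[1] J. Li, F. Huang, H. Huang. Communication-efficient federated bilevel optimization with global and local lower level problems. NeurIPS 2023. arXiv:2302.06701.

[2] D. A. Tarzanagh, M. Li, C. Thrampoulidis, S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. ICML 2022.

[3] M. Huang, D. Zhang, K. Ji. Achieving linear speedup in non-IID federated bilevel learning. arXiv:2302.05412.

[4] Y. Yang, P. Xiao, K. Ji. SimFBO: Towards simple, flexible and communication-efficient federated bilevel learning. arXiv:2305.19442.

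[5] Y. Zhang, R. Dhaipule, C. C. Tan, H. Ling, H. Gao. Federated stochastic bilevel optimization with fully first-order gradients. arXiv:2609.16350.

[6] H. Gao. On the convergence of momentum-based algorithms for federated bilevel optimization problems. arXiv:2204.13299.

[7] J. Li, J. Pei, H. Huang. Communication-efficient robust federated learning with noisy labels. KDD 2022.

[8] K. Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656.

[9] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[10] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, 1987.

[11] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA 2020.

[12] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

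[13] R. Raz. Exponential separation of quantum and classical communication complexity. STOC 1999.

[14] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011.

[15] S. Arunachalam, U. Girish, N. Lifshitz. One clean qubit suffices for quantum communication advantage. 2023.

[16] D. Ellis, G. Kindler, N. Lifshitz, D. Minzer. Product mixing in compact Lie groups. STOC 2024.

[17] W. T. Gowers, E. Viola. The communication complexity of interleaved group products. STOC 2015.

[18] S. Aaronson, A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. STOC 2015.

[19] S. Bravyi, D. Gosset, D. Grier, L. Schaeffer. Classical algorithms for Forrelation. 2021.

[20] N. Bansal, M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.

[21] A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. STOC 2021.

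[22] A. Montanaro, C. Shao. Quantum and classical query complexities of functions of matrices. STOC 2024.

[23] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.

[24] N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

[25] N. Ja. Vilenkin. *Special Functions and the Theory of Group Representations*. AMS, 1968.

[26] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[27] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

## A Proof for the FedHGSketch Algorithm

The classical facts used in Appendices A and B are stated in Appendix C.

### A.1 Error of One Sketched Average

**Lemma A.1.** *Condition on the rounds before round $t$, and let $\bar v$ be the average of the vectors $v_m$ at the start of that round. Then $\mathbb Ez_t=\bar v$ and $\mathrm{Cov}(z_t)\preceq(4\beta_t^2/k)I$. The round uses at most $6Mk$ bits in expectation.*

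*Proof.* We have $\|v_m\|\le\beta_t$, and we may assume $\beta_t>0$. Given $r_l$, the integer $\xi_l$ has mean $\langle r_l,\bar v\rangle/\beta_t$ and variance at most $\frac14+\frac14$. Since $\mathbb Er_lr_l^\top=I$, this gives $\mathbb Ez_t=\bar v$.

For a unit vector $a$ we have $\mathbb E\langle r_l,a\rangle^4\le3$. By Cauchy–Schwarz,
$$\mathbb E\big[\xi_l^2\langle r_l,a\rangle^2\big]\le3+\tfrac12\le4.$$
The $k$ terms of $z_t$ are independent, which proves the covariance bound.

Finally, $\mathbb E|\mathrm{Round}(t)|=|t|$. So every transmitted integer has expected absolute value at most 1, and expected length at most 3. ∎

### A.2 Proof of Theorem 3.5

Put $\omega=5d/k$. Lemma A.1 and $k\le d$ give
$$\mathbb E\|z_t\|^2\le(1+4d/k)\,\mathbb E\beta_t^2\le\omega\,\mathbb E\beta_t^2.$$
Hence $\mathbb E\beta_t^2\le\beta^2(9\omega)^{t-1}$.

Let $\eta_j$ be $z_j$ minus its conditional mean. Then
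$$z_t=\bar S^{t-1}\bar b+\sum_{j\le t}\bar S^{t-j}\eta_j.$$
The $\eta_j$ are martingale differences and $\|\bar S\|\le1$. Therefore $\mathbb E\hat u=P_n(\bar H)\bar b$, and for $t\le n$,
$$\mathrm{Cov}(z_t)\preceq\sum_{j\le t}\frac{4\beta^2(9\omega)^{j-1}}kI\preceq\frac{9\beta^2(9\omega)^{n-1}}{2k}I.$$
The bias bound follows from Proposition C.1.

The polynomial $\sum_t\alpha_ts^{t-1}$ is bounded by $1+\epsilon_n\le\frac32$ on $[-1,1]$. Its Chebyshev coefficients are thus at most 3 in absolute value. By the three-term recurrence, the coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. So $\sum_t|\alpha_t|\le\frac32\cdot3^n$. The triangle inequality in $L^2$, applied in each direction, gives
$$\mathrm{Cov}(\hat u)\preceq\frac94\,9^n\cdot\frac{9\beta^2(9\omega)^{n-1}}{2k}I=\frac9{40}\cdot\frac{\beta^2}d\Big(\frac{405d}k\Big)^nI.\qquad∎$$

### A.3 Proof of the Upper Bounds

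In each randomized protocol below, we stop if the cost exceeds eight times the bound on its expectation. This happens with probability at most $1/8$.

**Proof of Theorem 3.6(a).** Take $\beta=2$ and $k=\lceil405d\,(32/(\delta^2d))^{1/n}\rceil$, which is at most $d$. The owner outputs $\partial_{x_i}\bar f-\langle a_i,\hat u\rangle$. This has bias at most $\epsilon_n$ and variance at most $\delta^2/8$. By Chebyshev's inequality, its error exceeds $\epsilon$ with probability at most $1/8$. ∎

**Proof of Theorem 4.1(a) and (b).** In each formula of (5), the subtracted vector has norm at most 4. Since projection is nonexpansive, any $x$ within $\epsilon$ of that vector is $\epsilon$-stationary.

For (a), each client sends the point nearest to $J_mH_m^{-1}b_m$ in an $\epsilon$-net of the ball of radius 4. There is such a net of size at most $(1+8/\epsilon)^p$. The server averages these points.

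For (b), let $\delta=\epsilon-\epsilon_n$, $\beta=2$ and $k=\lceil405d\,(64p/(\delta^2d))^{1/n}\rceil$. Theorem 3.5 gives
$$\mathbb E\|\bar J(\hat u-\mathbb E\hat u)\|^2\le\delta^2/16,\qquad\mathbb E\|J_m\hat u\|^2=O(1).$$
Each client sends $J_m\hat u$ with its entries randomly rounded to multiples of $\delta/(2\sqrt p)$. This adds total variance at most $\delta^2/16$ to the average. It costs $O(p/\delta)$ expected bits per client, and $p\le d(p/d)^{1/n}$. The bias is at most $\epsilon_n$, so Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 4.2.** Until the final count, implied constants depend only on $C$ and $p$. Fix $x$ and put $\Lambda=(405d/k)^n$.

Run Algorithm 1 twice, independently, with the vectors $c_m$ in place of $b_m$ and $\beta=C$. Call the outputs $\hat y$ and $\hat y'$. Run it a third time on the vectors $F_m\hat y+w_m$, with $\beta=C(1+\|\hat y\|)$, to get $\hat u$.

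By Theorem 3.5, the means of these vectors are within $O(\epsilon_n)$ of $y_x$, $y_x$ and $u=\bar H^{-1}(\bar Fy_x+\bar w)$. The covariances of $\hat y$ and $\hat y'$ have norm $O(\Lambda/d)$, so $\mathbb E\|\hat y\|^2=O(\Lambda)$. By the law of total covariance, the covariance of $(\hat y,\hat u)$ has norm $O(\Lambda^2/d)$.

Client $m$ forms
$$\Psi^{(m)}_i=\partial_i\psi_m+(\partial_iw_m)^\top\hat y+\tfrac12\hat y'^\top(\partial_iF_m)\hat y-\big((\partial_iH_m)\hat y'-\partial_ic_m\big)^\top\hat u.$$
With exact vectors, the average of these numbers is $\partial_ih(x)$. The expression is affine in each of the independent variables $\hat y'$ and $(\hat y,\hat u)$. Its average therefore has bias $O(\epsilon_n)$.

Let $X\in\mathbb R^d$ and $Z$ be independent and centered, with covariances at most $aI$ and $a'I$. Then $\mathbb E(X^\top AZ)^2\le aa'd\|A\|^2$. It follows that each $\Psi_i^{(m)}$ has variance $O(\Lambda^3/d)$.

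Choose $k=\lceil405d\,(\epsilon_n^2d)^{-1/(3n)}\rceil$, so that $\Lambda^3/d\le\epsilon_n^2$. The clients send the numbers $\Psi_i^{(m)}$, and the server returns their averages, both randomly rounded to multiples of $\epsilon_n$. The expected cost of this step is bounded independently of $d$. All parties now hold a vector $\hat\Phi$ with $\mathbb E\|\hat\Phi-\nabla h(x)\|^2=O(\epsilon_n^2)$.

The update $x^+=x-\hat\Phi/C$ satisfies
$$h(x^+)\le h(x)-\tfrac1{2C}\|\nabla h(x)\|^2+\tfrac1{2C}\|\hat\Phi-\nabla h(x)\|^2.$$
Among $T$ iterates started at $0$, a uniformly random one therefore has $\mathbb E\|\nabla h\|^2\le2C^2/T+O(\epsilon_n^2)$. This is at most $\epsilon^2/8$ for $T=\lceil32C^2/\epsilon^2\rceil$ and large $C'$. Markov's inequality gives the success probability. Since $T$ does not depend on $d$, the total cost is $O(d^{1-1/(3n)})$. ∎

## B Proof of the Lower Bounds

Fix $N\ge3$, $n\ge2$ and a unit vector $v_0\in\mathbb R^N$. In the *vector chasing* problem, Alice holds orthogonal matrices $U_n,U_{n-2},\dots$ and Bob holds $U_{n-1},U_{n-3},\dots$. They hold $k_A$ and $k_B$ matrices, with $k_A+k_B=n$. Put
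$$v=U_nU_{n-1}\cdots U_1v_0.$$

Let $\sigma$ be the uniform probability measure on the sphere. We use $\mathcal H_\ell$, $D_\ell$, $\rho_\ell$ and $\phi_\ell$ from Proposition C.2. A *level-$\ell$ monomial* in $k$ orthogonal matrices is a product of one entry of $\rho_\ell(U)$ for each matrix $U$. Under Haar measure, distinct monomials, of equal or different levels, are orthogonal. Each level-$\ell$ monomial has squared norm $D_\ell^{-k}$.

### B.1 A Moment Inequality

**Lemma B.1.** *Let $1\le\ell\le N$ and $r\ge2$. Let $F$ be a vector-valued function of $k$ independent Haar matrices whose coordinates are linear combinations of level-$\ell$ monomials. Then*
$$\big(\mathbb E\|F\|^r\big)^{2/r}\le(6r)^{k\ell}\,\mathbb E\|F\|^2.$$

*Proof.* By Minkowski's inequality in $L^{r/2}$, it suffices to treat scalar $F$. Let $\Pi$ be the orthogonal projection of $(\mathbb R^N)^{\otimes\ell}$ onto $\mathcal H_\ell$. Write
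$$F(U_1,\dots,U_k)=\langle A,U_1^{\otimes\ell}\otimes\dots\otimes U_k^{\otimes\ell}\rangle,\qquad A=\Pi^{\otimes k}A\,\Pi^{\otimes k}.$$
Then $\mathbb EF^2=\|A\|_F^2/D_\ell^k$.

Let $Z$ be the same polynomial evaluated at independent standard Gaussian matrices $G_1,\dots,G_k$. Expand $\mathbb EZ^2$ by Wick's formula. A pairing inside one copy of $Z$ takes a trace of a traceless tensor, so it contributes zero. Each of the other $(\ell!)^k$ pairings contributes $\|A\|_F^2$, by symmetry. Thus
$$\mathbb EZ^2=(\ell!\,D_\ell)^k\,\mathbb EF^2\le(2N)^{k\ell}\,\mathbb EF^2.\tag{6}$$

Take polar decompositions $G_j=U_jT_j$. The matrix $U_j$ is Haar distributed and independent of $T_j=(G_j^\top G_j)^{1/2}$. The law of $T=T_j$ is invariant under orthogonal conjugation. By Schur's lemma, $\Pi\,\mathbb E[T^{\otimes\ell}]\,\Pi=\lambda\Pi$ for a scalar $\lambda$. Hence
$$\mathbb E[Z\mid U_1,\dots,U_k]=\lambda^kF.\tag{7}$$

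To bound $\lambda$, let $z=(1,\mathrm i,0,\dots,0)/\sqrt2$. Since $z^\top z=0$, the unit tensor $z^{\otimes\ell}$ lies in the complexification of $\mathcal H_\ell$. Put $m_j=\mathbb E\,\mathrm{tr}(T^j)/N$. Jensen's inequality gives
$$\lambda=\mathbb E(z^*Tz)^\ell\ge m_1^\ell.$$
We have $m_2=N$ and $m_4=N(2N+1)\le3N^2$. By Hölder's inequality, $m_1^2\ge m_2^3/m_4\ge N/3$.

Now (7), conditional Jensen, Proposition C.3 and (6) give
$$(\mathbb E|F|^r)^{2/r}\le\lambda^{-2k}r^{k\ell}\,\mathbb EZ^2\le(6r)^{k\ell}\,\mathbb EF^2.\qquad∎$$

### B.2 Mixing Lemma

**Lemma B.2.** *Let $s$ be an integer with $1\le s\le N$, and put $\theta=(100s/N)^n$. Suppose Alice's and Bob's tuples are independent, and each has density at most $e^{ns}$ with respect to Haar measure. Write $V$ for Bob's tuple. Let $\pi_V$ be the density of $v$ given $V$, and $\pi$ its unconditional density, both with respect to $\sigma$. Then*

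$$
\text{(a)}\quad\mathbb E_V\int(\pi_V-1)^2\,d\sigma\le e^{3N\theta}-1,\qquad\qquad\text{(b)}\quad\|\pi-1\|_\infty\le e^{3N\sqrt\theta}-1.
$$

*Proof.* For fixed $V$, the vector $v$ is uniform when Alice's tuple is Haar distributed. So both densities exist and are bounded.

Let $A_\ell$ be the array of the means of Alice's level-$\ell$ monomials, and define $B_\ell$ likewise for Bob. Put $w_\ell=D_\ell^{k_A}\|A_\ell\|_F^2$ and $w'_\ell=D_\ell^{k_B}\|B_\ell\|_F^2$. A density bounded by $e^{ns}$ has squared $L^2$ norm at most $e^{ns}$. Bessel's inequality therefore gives
$$\sum_\ell w_\ell\le e^{ns},\qquad\sum_\ell w'_\ell\le e^{ns}.\tag{8}$$

*Step 1: interleaving.* Choose an orthonormal basis of $\mathcal H_\ell$ whose first vector is $\phi_\ell(v_0)$. With $i_0=1$,
$$\phi_\ell(v)_{i_n}=\sum_{i_1,\dots,i_{n-1}}\prod_{j=1}^n\rho_\ell(U_j)_{i_ji_{j-1}}.$$
Each summation index occurs in one factor of Alice and one factor of Bob. So Bob's monomial determines $(i_1,\dots,i_{n-1})$, and Alice's monomial determines $(i_1,\dots,i_n)$.

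Put $\mu_\ell(V)=\mathbb E[\phi_\ell(v)\mid V]$. Orthogonality of Bob's monomials and Cauchy–Schwarz give, respectively,
$$\mathbb E_{\rm Haar}\|\mu_\ell\|^2\le\|A_\ell\|_F^2\,D_\ell^{-k_B},\qquad\|\mathbb E_V\mu_\ell\|\le\|A_\ell\|_F\|B_\ell\|_F.\tag{9}$$

*Step 2: levels $1\le\ell\le s$.* Let $F$ be as in Lemma B.1, and let $\mathbb E'$ be expectation under a density at most $e^{ns}$. Apply Hölder's inequality and Lemma B.1 with $r=2s/\ell$:
$$\mathbb E'\|F\|^2\le e^{2ns/r}\big(\mathbb E_{\rm Haar}\|F\|^r\big)^{2/r}\le e^{n\ell}(12s/\ell)^{k\ell}\,\mathbb E_{\rm Haar}\|F\|^2.\tag{10}$$

First let $F$ be the combination of Alice's monomials with coefficients $A_\ell$. Its mean under her law is $\|A_\ell\|_F^2$, and its squared Haar norm is $\|A_\ell\|_F^2D_\ell^{-k_A}$. So (10) gives
$$\|A_\ell\|_F^2\le e^{n\ell}(12s/\ell)^{k_A\ell}D_\ell^{-k_A}.$$

Next apply (10) to $F=\mu_\ell$ under Bob's law. Using (9), $D_\ell\ge(N/\ell)^\ell$ and $12e^2<100$, we obtain
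$$\mathbb E_V\|\mu_\ell\|^2\le e^{2n\ell}(12s/\ell)^{n\ell}D_\ell^{-n}\le\theta^\ell.\tag{11}$$

*Step 3: proof of (a).* By Parseval's identity, the left side of (a) is $\sum_{\ell\ge1}D_\ell\,\mathbb E_V\|\mu_\ell\|^2$. By (11) and $D_\ell\le(2N)^\ell/\ell!$, the levels $\ell\le s$ contribute at most $e^{2N\theta}-1$.

For the other levels, use the bound on Bob's density, (9), (8), and $D_\ell\ge D_s\ge(N/s)^s$. They contribute at most
$$e^{ns}\sum_{\ell>s}w_\ell D_\ell^{1-n}\le e^{2ns}(s/N)^{s(n-1)}\le(N\theta/s)^s\le e^{N\theta}-1.$$
Since $(e^{2a}-1)+(e^a-1)\le e^{3a}-1$ for $a\ge0$, part (a) follows.

*Step 4: proof of (b).* The harmonic expansion of $\pi$ gives $\|\pi-1\|_\infty\le\sum_{\ell\ge1}D_\ell\|\mathbb E_V\mu_\ell\|$. By (11), the levels $\ell\le s$ contribute at most $e^{2N\sqrt\theta}-1$. By (9), (8) and $n\ge2$, the other levels contribute at most
$$\sum_{\ell>s}D_\ell^{1-n/2}\sqrt{w_\ell w'_\ell}\le e^{ns}(s/N)^{s(n/2-1)}\le(N\sqrt\theta/s)^s\le e^{N\sqrt\theta}-1.$$
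Add the two bounds as in Step 3. ∎

### B.3 Communication Cost of Vector Chasing

By Proposition C.4, each transcript of a deterministic protocol corresponds to a rectangle of inputs. Call the transcript *thin* if one side of its rectangle has uniform measure less than $e^{-ns}$. If each player's input has the uniform marginal law, then the thin transcripts of a protocol of cost $B$ have total probability at most $2^Be^{-ns}$.

**Lemma B.3.** *Let Bob also hold unit vectors $t_1,\dots,t_p\in\mathbb R^N$. After a protocol of cost $B$, he outputs $p$ signs. Suppose that for every $i$, whenever $t_i=\pm v$, the $i$-th sign is correct with probability at least $3/4$. If $s=\lfloor N^{1-1/n}/3000\rfloor\ge1$, then*
$$B>\min\{p/32,\ ns-4\}.$$

*Proof.* Suppose not. Under the law $\mathsf P_0$, all matrices and vectors are independent and uniform. The law $\mathsf P_{i,\pm}$ is obtained from $\mathsf P_0$ by replacing $t_i$ with $\pm v$.

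Fix the coins so that the success probability under $\mathsf P_{i,\pm}$, averaged over $i$ and the sign, is at least $3/4$. Let $\mathsf Q_0$ and $\mathsf Q_{i,\pm}$ be the resulting laws of Bob's view, which consists of his input and the transcript $\tau$. Then
$$\frac1p\sum_i\mathrm{TV}(\mathsf Q_{i,+},\mathsf Q_{i,-})\ge\frac12.$$
We contradict this by showing that $\frac1p\sum_i\mathrm{TV}(\mathsf Q_0,\mathsf Q_{i,+})<\frac14$. The same argument applies to the other sign.

Let $\mathcal A_\tau\times\mathcal B_\tau$ be the rectangle of $\tau$. Alice's marginal is Haar under all these laws, so we may discard transcripts for which $\mathcal A_\tau$ is null. Let $\pi_{\tau,V}$ be the density of $v$ when Alice's tuple is uniform on $\mathcal A_\tau$ and Bob's matrices are $V$.

With respect to the uniform law of Bob's input, the part of $\mathsf Q_0$ with transcript $\tau$ has density $\mathsf P_0(\mathcal A_\tau)\mathbf 1_{\mathcal B_\tau}$. The corresponding part of $\mathsf Q_{i,+}$ has this density multiplied by $\pi_{\tau,V}(t_i)$. Hence
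$$\mathrm{TV}(\mathsf Q_0,\mathsf Q_{i,+})=\mathbb E_0\,\varphi_{\tau,V}(t_i),\qquad\varphi_{\tau,V}=(1-\pi_{\tau,V})_+\in[0,1].$$

For fixed $V$, there are at most $2^B$ functions $\varphi_{\tau,V}$, and this family does not depend on $t_1,\dots,t_p$. Hoeffding's maximal inequality gives
$$\mathbb E_0\,\frac1p\sum_i\varphi_{\tau,V}(t_i)\le\mathbb E_0\int\varphi_{\tau,V}\,d\sigma+\sqrt{\frac{B\ln2}{2p}}.$$
The last term is at most $1/8$. Thin transcripts contribute at most $2^Be^{-ns}\le1/16$ to the first term.

Given any other transcript, the two tuples of matrices are independent under $\mathsf P_0$, with densities at most $e^{ns}$. Our choice of $s$ gives $N\theta\le30^{-n}\le1/900$. By Lemma B.2(a) and Cauchy–Schwarz,
$$\mathbb E_0\Big[\int\varphi_{\tau,V}\,d\sigma\ \Big|\ \tau\Big]=\frac12\,\mathbb E_0\Big[\int|\pi_{\tau,V}-1|\,d\sigma\ \Big|\ \tau\Big]\le\frac12\sqrt{e^{1/300}-1}<0.03.$$
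Since $\frac18+\frac1{16}+0.03<\frac14$, the proof is complete. ∎

**Lemma B.4.** *Let $1\le p\le N$, and let $\mathcal C_1,\dots,\mathcal C_{2^p}$ be subsets of the sphere of positive measure. Suppose the transcript and coins of a protocol of cost $B$ determine an index that equals $j$ with probability at least $3/4$ whenever $v\in\mathcal C_j$. If $s=\lfloor N(p/N)^{2/n}/3000\rfloor\ge1$, then $B>ns-3$.*

*Proof.* Suppose $B\le ns-3$. Let $\mathsf P_0$ be Haar measure on all the matrices, and let $\mathsf P_j$ be $\mathsf P_0$ conditioned on $v\in\mathcal C_j$. Fix the coins so that the success probability under $\mathsf P_j$, averaged over $j$, is at least $3/4$.

Under $\mathsf P_0$, the vector $v$ is uniform given the input of either player alone. So both marginals of $\mathsf P_j$ are Haar, and thin transcripts have $\mathsf P_j$-probability at most $1/8$.

Let $R$ be the rectangle of any other transcript. Our choice of $s$ gives $N\sqrt\theta\le p/30$. By Lemma B.2(b),
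$$\mathsf P_j(R)=\mathsf P_0(R)\,\frac{\mathsf P_0(v\in\mathcal C_j\mid R)}{\sigma(\mathcal C_j)}\le e^{p/10}\,\mathsf P_0(R).$$
Each rectangle outputs one index. The average success probability is therefore at most $2^{-p}e^{p/10}+\frac18<\frac34$, a contradiction. ∎

### B.4 Construction of the Hessians

**Lemma B.5.** *Let $k\ge1$ and $V_1,\dots,V_k\in O(N)$. There are matrices $H_1,H_2$ with $N\times N$ blocks indexed by $0,\dots,k$ such that:*

- *$H_1$ and $H_2$ satisfy Assumption 3.1;*
- *$H_1$ depends only on the $V_j$ with odd $j$, and $H_2$ only on those with even $j$;*
- *block $(k,0)$ of $\bar H^{-1}$ equals $\epsilon_kV_k\cdots V_1$.*

*Proof.* Let $\lambda_0<\dots<\lambda_k$ be the alternation points of $1/\lambda-P_k$ from Proposition C.1. Give $\lambda_j$ a probability $\nu_j$ proportional to $\prod_{i\ne j}|\lambda_j-\lambda_i|^{-1}$. Then $\sum_j(-1)^j\nu_jQ(\lambda_j)$ is a multiple of the $k$-th divided difference of $Q$. It vanishes for all polynomials $Q$ of degree less than $k$.

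Let $q_0=1,q_1,\dots,q_k$ be the orthonormal polynomials of $\nu$. By the preceding observation, $q_k(\lambda_j)=\pm(-1)^j$. Let $T$ be the matrix of multiplication by $\lambda$ in this basis. It is symmetric and tridiagonal, and $I\preceq T\preceq\kappa I$. After choosing the sign of $q_k$,
$$(T^{-1})_{k0}=\sum_j\nu_j\,q_k(\lambda_j)\Big(\frac1{\lambda_j}-P_k(\lambda_j)\Big)=\epsilon_k.$$

The matrix $T-I$ is positive semidefinite and tridiagonal, so it has a bidiagonal Cholesky factor. This gives $T-I=\sum_{j=1}^kE_j$, where $E_j\succeq0$ is supported on the indices $\{j-1,j\}$. Define
$$T_1=I+2\sum_{j\text{ odd}}E_j,\qquad T_2=I+2\sum_{j\text{ even}}E_j.$$
Their average is $T$, and $I\preceq T_m\preceq I+2(T-I)\preceq(2\kappa-1)I$.

Finally, let $O=\mathrm{diag}(I,\,V_1,\,V_2V_1,\,\dots,\,V_k\cdots V_1)$ and $H_m=O(T_m\otimes I_N)O^\top$. The diagonal blocks of $H_m$ are fixed multiples of $I$. Block $(j,j-1)$ is $(T_m)_{j,j-1}V_j$, which vanishes unless $j$ has the parity of $m$. Moreover $\bar H^{-1}=O(T^{-1}\otimes I_N)O^\top$, which gives the last claim. ∎

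### B.5 Proof of the Lower Bound Theorems

Put $N=\lfloor d/n\rfloor$. Apply Lemma B.5 with $k=n-1$ and $V_j=U_{j+1}$, and pad both Hessians with an identity block to reach dimension $d$. Each player can build one of the two Hessians and acts as that client.

The holder of $U_1$ takes $b_m=2U_1v_0$ in block $0$, and zero elsewhere. The other client takes $b_m=0$. Assumptions 3.1 and 3.2 hold, and
$$\text{block }n-1\text{ of }u=\bar H^{-1}\bar b\ \text{ is }\ \epsilon_{n-1}\,U_n\cdots U_1v_0.\tag{12}$$

**Proof of Theorem 3.6(b).** Let Bob own all the hyper-parameters. Let $a_i$ equal $t_i$ in block $n-1$, and zero elsewhere. These data are realized by (4) at $x=0$ and $y=y_x=0$. By (12),
$$\Phi_i=-\epsilon_{n-1}\langle t_i,v\rangle.$$
If $t_i=\pm v$, an estimate with error less than $\epsilon_{n-1}$ determines the sign. So the protocol meets the hypothesis of Lemma B.3.

For large $C_0$, we have $N\ge d/(2n)$, and $s$ is large because $N^{1-1/n}\ge\sqrt N$. Also $ns\le d/3000\le p/32$. Hence
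$$B>ns-4\ge\frac{nN^{1-1/n}}{6000}\ge\frac{d^{1-1/n}}{12000}.\qquad∎$$

**Proof of Theorem 4.1(c).** Use vector chasing with $n+1$ matrices, so that now $v=U_{n+1}\cdots U_1v_0$. Let $\Gamma:\mathbb R^N\to\mathbb R^p$ keep the first $p$ coordinates. The holder of $U_{n+1}$ takes $J_m=2\Gamma U_{n+1}$ on block $n-1$, and zero elsewhere. The other client takes $J_m=0$. Assumption 3.4 holds, and (5) and (12) give
$$\nabla h(x)=\nabla\psi(x)-\epsilon_{n-1}\Gamma v.$$
An $\epsilon$-stationary point thus determines $\Gamma v$ with error less than $1/8$.

By a volume comparison, the unit ball of $\mathbb R^p$ contains $2^p$ points at mutual distance at least $1/2$. For large $C_0$ we have $p<N$, so each of these points is the image under $\Gamma$ of a unit vector. Let $\mathcal C_j$ be the cap of Euclidean radius $1/8$ around the $j$-th such unit vector. If $v\in\mathcal C_j$, the estimate of $\Gamma v$ is at distance less than $1/4$ from the $j$-th point, which identifies $j$.

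Apply Lemma B.4 with $n+1$ in place of $n$. Its parameter $s$ is large, because $N(p/N)^{2/(n+1)}\ge N^{1/3}$. Therefore
$$B>(n+1)s-3\ge\frac{nN}{6000}\Big(\frac pN\Big)^{2/(n+1)}\ge\frac d{12000}\Big(\frac pd\Big)^{2/(n+1)}.\qquad∎$$

## C Useful Propositions

**Proposition C.1 (Chebyshev; see [24]).** *The best uniform approximation $P_n$ of $1/\lambda$ on $[1,\kappa]$ by a polynomial of degree less than $n$ has error $\epsilon_n$, as given in (3). There are $n+1$ points of $[1,\kappa]$ at which $1/\lambda-P_n(\lambda)$ equals $\pm\epsilon_n$ with alternating signs.*

**Proposition C.2 (spherical harmonics; see [25, Chapter IX]).** *Let $N\ge3$. Let $\mathcal H_\ell\subset(\mathbb R^N)^{\otimes\ell}$ be the space of symmetric traceless tensors, and let $D_\ell$ be its dimension. Let $\rho_\ell(U)$ be the restriction of $U^{\otimes\ell}$ to $\mathcal H_\ell$. For a unit vector $v$, let $\phi_\ell(v)$ be the projection of $v^{\otimes\ell}$ onto $\mathcal H_\ell$, scaled to unit norm.*

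1. *The representations $\rho_\ell$ of $O(N)$ are absolutely irreducible and pairwise inequivalent. So the entries of the matrices $\sqrt{D_\ell}\,\rho_\ell(U)$ are orthonormal under Haar measure.*
2. *$\phi_\ell(Uv)=\rho_\ell(U)\phi_\ell(v)$. The coordinates of $\sqrt{D_\ell}\,\phi_\ell$, over all $\ell\ge0$, form an orthonormal basis of $L^2(\sigma)$.*
3. *For $\ell\ge1$, we have $D_\ell=\binom{N+\ell-2}{\ell}+\binom{N+\ell-3}{\ell-1}\le\binom{N+\ell-1}{\ell}$. In particular, $D_\ell$ is nondecreasing in $\ell$, and $(N/\ell)^\ell\le D_\ell\le(2N)^\ell/\ell!$ for $1\le\ell\le N$.*

**Proposition C.3 (Gaussian hypercontractivity; see [26, Chapter 5]).** *If $Z$ is a polynomial of degree at most $j$ in independent standard Gaussian variables and $r\ge2$, then $(\mathbb E|Z|^r)^{2/r}\le(r-1)^j\,\mathbb EZ^2$.*

**Proposition C.4 (rectangles; see [27, Chapter 1]).** *A deterministic two-party protocol of cost $B$ has at most $2^B$ transcripts. The inputs that produce a given transcript form a product set $\mathcal A\times\mathcal B$. The same holds in the presence of a server that has no input.*
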